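# Asymptotic normality of histogram estimators of Radon-Nikodym derivatives under a sharp logarithmic mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the histogram estimator of the Radon-Nikodym derivative between the mean measures of two random measures. The sample is stationary and strong mixing, of size $n$, and the cells have measure $h_n\to0$. Bensaïd and Oliveira proved asymptotic normality of the finite dimensional distributions under a summability condition on second order moment measures, a third moment bound, $nh_n^a\to\infty$ for some $a>1$, and $\alpha_k=O(k^{-\beta})$ with $\beta>3a/(a-1)$. We weaken their second order condition, replace the third moment bound by uniform integrability of squares, and obtain asymptotic normality whenever
$$nh_n\to\infty\qquad\text{and}\qquad\sum_{1/h_n\le k\le n}\frac{\alpha_k}{k}\to0 .$$
Thus $\sum\alpha_k/k<\infty$ suffices whenever $nh_n\to\infty$, and $\alpha_k=o(1/\log k)$ suffices when $h_n$ is a power of $n$. The condition is sharp among decreasing rates $a_k$ with $a_{2k}\ge\frac34a_k$ for large $k$. If such a rate violates it, asymptotic normality fails for some stationary sequence of pairwise independent uniform variables with $\alpha_k\le a_k$.

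AMS Classification: 62G05, 62G20, 60F05

## 1 Introduction

Density estimation, regression and the estimation of thinning or marking functions can all be written as the estimation of a derivative $d\mu/d\nu$, where $\mu$ and $\nu$ are the mean measures of two observed random measures. Histograms were studied in this generality by Jacob, Oliveira [16] for independent samples. Strong mixing samples were treated by Bensaïd, Fabre [1] for kernels and by Bensaïd, Oliveira [2] for histograms. Theorem 4.1 of [2] gives the asymptotic normality of the cell masses under the hypotheses recalled in the abstract, which always force $\beta>3$. Its second order assumption, called **(M1)**, is a version for random measures of the condition of Castellana, Leadbetter [8].

For density estimation, central limit theorems under strong mixing go back to Robinson [20]. Bosq, Merlevède, Peligrad [3] reached the minimal bandwidth condition, assuming bounded bivariate densities and $\sum k\alpha_k<\infty$. Related results are due to Liebscher [18] and Dedecker, Merlevède [9], and El Machkouri [13] treated frequency polygons. All the strong mixing results of this kind that we know of require a polynomial rate. Logarithmic rates are known for the more restrictive $\rho$-mixing coefficients; see Bradley [4] and Zhao, Lin [21]. For sums of a fixed bounded sequence, the borderline strong mixing rate is $1/k$, even under pairwise independence (Bradley [5], Merlevède, Peligrad [19]).

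We show that under **(M1)** and a uniform integrability condition, the borderline for histograms is logarithmic. Theorem 4.1 gives asymptotic normality when $nh_n\to\infty$ and $\sum_{1/h_n\le k\le n}\alpha_k/k\to0$. It contains the theorem of [2], and also the case of a density histogram with bounded bivariate densities and $\alpha_k=o(k^{-2})$. Theorem 5.1 shows that the mixing condition cannot be weakened within a class of regularly decreasing rates.

The idea is that a block of observations much shorter than $1/h_n$ seldom meets a given cell, so second moments alone show that its variance is not carried by large values. We then double the block length repeatedly, up to $n$, and prove that a truncated variance loses on average only $O(\alpha_k)$ in a doubling near length $k$. To get this bound we decouple many scales at once, using the Hilbert space covariance inequality of Dehling, Philipp [11]. Doubling is the method of Ibragimov [15] for $\rho$-mixing sequences. The role of uniform integrability and truncated variances under strong mixing is known from Denker [12] and Dehling, Denker, Philipp [10]. In the counterexample we correct covariances by rare cancelling patterns, an idea of Herrndorf [14] and Bradley [5]. We also attach a stationary sequence to the successive visits of a set, a device found in Bradley [7].

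We now fix the framework. Let $\mathbf S$ be a locally compact, complete and separable metric space, $B\subset\mathbf S$ a compact set and $\lambda$ a nonatomic Radon measure. Let $(\xi_k,\eta_k)$, $k\in\mathbb Z$, be a strictly stationary sequence of pairs of random measures. Their means $\nu=\mathrm E\xi_0$ and $\mu=\mathrm E\eta_0$ satisfy $\mu\ll\nu$ and have continuous $\lambda$-densities $f_\xi$ and $f_\eta$ on $B$. We estimate $f=f_\eta/f_\xi$. Two examples are:

- Density estimation: $\xi_k=\lambda$ and $\eta_k=\delta_{X_k}$.
- Regression of a nonnegative response: $\xi_k=\delta_{X_k}$ and $\eta_k=Y_k\delta_{X_k}$.

For $\sigma$-fields $\mathcal A,\mathcal B$ put $\alpha(\mathcal A,\mathcal B)=\sup|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|$, the supremum being over $A\in\mathcal A$ and $A'\in\mathcal B$. We write $\alpha_k$ for this coefficient between the observations with indices $\le0$ and those with indices $\ge k$, and assume $\alpha_k\to0$.

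## 2 Assumptions and auxiliary results

Throughout, $\Pi_n$ is a finite Borel partition of $B$ into cells of equal $\lambda$-measure $h_n>0$. Both $h_n$ and the largest diameter of a cell tend to zero. Fix distinct points $s_1,\dots,s_m\in B$ and let $I_{n,i}$ be the cell containing $s_i$. With $\overline\xi_n=n^{-1}\sum_{k=1}^n\xi_k$ and $\overline\eta_n=n^{-1}\sum_{k=1}^n\eta_k$, the histogram is $f_n(s_i)=\overline\eta_n(I_{n,i})/\overline\xi_n(I_{n,i})$, set to zero if the denominator is zero. Put
$$T_{n,k}=\big(\eta_k(I_{n,1}),\dots,\eta_k(I_{n,m}),\xi_k(I_{n,1}),\dots,\xi_k(I_{n,m})\big),\qquad \Sigma_{n,k}=h_n^{-1}\operatorname{Cov}(T_{n,0},T_{n,k}),$$
and let $|T_{n,k}|$ be the sum of the coordinates, which are nonnegative. Our assumptions are the following.

**(C)** $\mathrm E|T_{n,0}|=O(h_n)$; for each $k\in\mathbb Z$ the matrix $\Sigma_{n,k}$ converges to some $\Sigma_k$; and $\lim_{b\to\infty}\limsup_n\sum_{|k|>b}\|\Sigma_{n,k}\|=0$.

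**(U)** $\lim_{M\to\infty}\limsup_n h_n^{-1}\mathrm E\big[|T_{n,0}|^2;\ |T_{n,0}|>M\big]=0$.

**(A)** $nh_n\to\infty$ and $\Lambda_n:=\sum_{1/h_n\le k\le n}\alpha_k/k\to0$.

Under **(C)** we put $\Gamma=\sum_{k\in\mathbb Z}\Sigma_k$. The second order assumption of [2] implies the following one.

**(M1)** For $\zeta,\zeta'\in\{\xi,\eta\}$, $k\ge0$ and Borel sets $I,I'\subset B$,
$$\mathrm E[\zeta_0(I)\zeta'_k(I')]=\int_{I\times I'}g^1_{\zeta,\zeta',k}\,d\lambda\otimes\lambda+\int_{I\cap I'}g^2_{\zeta,\zeta',k}\,d\lambda .$$
Here the $g^2_{\zeta,\zeta',k}$ are nonnegative and continuous, $\sum_kg^2_{\zeta,\zeta',k}$ converges uniformly on $B$, and $\sum_k|g^1_{\zeta,\zeta',k}-f_\zeta\otimes f_{\zeta'}|$ is bounded on $B\times B$.

**Lemma 2.1** *Condition* **(M1)** *implies* **(C)**. *The entries of $\Gamma$ linking different points are then zero, and the entry for $\zeta,\zeta'$ at $s_i$ is*
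$$\gamma_{\zeta,\zeta'}(s_i)=g^2_{\zeta,\zeta',0}(s_i)+\sum_{k\ge1}\big[g^2_{\zeta,\zeta',k}(s_i)+g^2_{\zeta',\zeta,k}(s_i)\big].\tag{1}$$
*If moreover $\mathrm E\zeta_0^3(I)\le C\,\mathrm E\zeta_0^2(I)$ for all Borel $I\subset B$ and $\zeta\in\{\xi,\eta\}$, as assumed in [2], then* **(U)** *holds.*

**Proof:** For $k\ge0$, an entry of $\Sigma_{n,k}$ has the form
$$h_n^{-1}\int_{I_{n,i}\times I_{n,i'}}(g^1_{\zeta,\zeta',k}-f_\zeta\otimes f_{\zeta'})\,d\lambda\otimes\lambda+h_n^{-1}\int_{I_{n,i}\cap I_{n,i'}}g^2_{\zeta,\zeta',k}\,d\lambda .$$
The absolute values of the first terms, summed over $k$, are $O(h_n)$. The second term tends to $g^2_{\zeta,\zeta',k}(s_i)$ if $i=i'$, and is eventually zero otherwise. Its sum over $k>b$ is small uniformly in $n$. Since $\Sigma_{n,-k}=\Sigma_{n,k}^\top$, this gives **(C)** and (1). The third moment bound gives $\mathrm E|T_{n,0}|^3=O(h_n)$, hence **(U)**. ■

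In [2] the series in (1) is written as twice its first part. The two expressions agree for $\zeta=\zeta'$, but the mixed entry needs the symmetric form.

Condition **(C)** also holds in density estimation when the densities of $(X_0,X_k)$, $k\ge1$, are uniformly bounded and $\alpha_k=o(k^{-2})$. Indeed, the covariances at lag $k\ge1$ are then bounded by $\min(Ch_n^2,\alpha_k)$, and these bounds have sum $o(h_n)$. In density estimation **(U)** is automatic.

We quote two facts about mixing. The second is a consequence of Grothendieck's inequality.

**Lemma 2.2** *a)* ([6, Section 5]) *If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\alpha(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)\le\sum_i\alpha(\mathcal A_i,\mathcal B_i)$.*

*b)* ([11, Lemma 2.2]) *There is an absolute constant $C$ such that, for bounded random variables $U,V$ in a real separable Hilbert space,*
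$$|\mathrm E\langle U,V\rangle-\langle\mathrm EU,\mathrm EV\rangle|\le C\,\alpha(\sigma(U),\sigma(V))\,\|U\|_\infty\|V\|_\infty .$$

For a stationary real sequence $(Y_k)$ we write $S_L=Y_1+\dots+Y_L$. The next lemma is the usual blocking estimate.

**Lemma 2.3** *Let $(Y_k)$ be strictly stationary and centered, with mixing coefficients $\alpha_k$ and $\mathrm ES_L^2\le L$ for all $L$. Let $Z_1,\dots,Z_N$ be independent copies of $S_L/\sqrt L$, and let $1\le q<L$. Then*
$$\Big|\mathrm Ee^{itS_{NL}/\sqrt{NL}}-\mathrm Ee^{it(Z_1+\dots+Z_N)/\sqrt N}\Big|\le16N\alpha_q+2|t|\sqrt{Nq/L}.$$

**Proof:** In both normalized sums, delete the last $q$ terms of each of the $N$ blocks. Each sum changes by at most $\sqrt{Nq/L}$ in $L^2$. Then apply $N-1$ times the bound $16\alpha_q$ for the covariance of complex variables of modulus one. ■

The last lemma of this section controls short blocks and uses no mixing.

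**Lemma 2.4** *Assume* **(C)** *and* **(U)**. *Let $0<\delta\le1$, $\delta\le L_nh_n\le2\delta$ and $W_n=\sum_{k=1}^{L_n}|T_{n,k}|$. Then, with $C$ independent of $\delta$,*
$$\lim_{M\to\infty}\limsup_n\mathrm E[W_n^2;\ W_n>M]\le C\delta^2 .$$

**Proof:** Write $U_k=|T_{n,k}|$ and fix $b\ge1$. Put $N_k=\sum_{|l-k|\le b}U_l$, and let $D_k$ be the sum of the $U_l$ with $1\le l\le L_n$ and $|l-k|>b$. Since $W_n\le N_k+D_k$,
$$W_n\mathbb I_{\{W_n>M\}}\le2N_k\mathbb I_{\{N_k>M/2\}}+2D_k .$$
Multiply by $U_k$, sum over $k$, and use $U_k\le N_k$ to get
$$\mathrm E[W_n^2;W_n>M]\le2L_n\mathrm E[N_0^2;N_0>M/2]+2\sum_{k=1}^{L_n}\mathrm E[U_kD_k].$$
With $K=2b+1$, the first term is at most $2L_nK^3\mathrm E[U_0^2;U_0>M/(2K)]$. By **(U)** it vanishes in the iterated limit. By **(C)**, for large $n$ we have $\mathrm E[U_kD_k]\le CL_nh_n^2+\epsilon_bh_n$, where $\epsilon_b\to0$ as $b\to\infty$. So the iterated limit is at most $C\delta^2+4\delta\epsilon_b$, and we let $b\to\infty$. ■

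## 3 Truncated variances of long blocks

In this section $(Y_k)_{k\in\mathbb Z}$ is as in Lemma 2.3 and, in addition, has the same law as $(-Y_k)_{k\in\mathbb Z}$. The letter $C$ denotes absolute constants.

Fix a smooth, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(u)=u$ for $u\le1$ and $\varphi(u)=3/2$ for $u\ge2$. For $R\ge1$ put
$$\varphi_R(x)=R^2\varphi(x^2/R^2),\qquad F(L,R)=\mathrm E\,\varphi_R(S_L/\sqrt L)\in[0,1].$$
The function $\varphi_R(x)$ is nondecreasing in $|x|$ and in $R$, and
$$\min(x^2,R^2)\le\varphi_R(x)\le\min\big(x^2,\tfrac32R^2\big),\qquad|\varphi_R'|\le3R .$$
As $\frac32-\varphi_1$ is smooth and compactly supported, there is a real Schwartz function $\psi$ with
$$\varphi_R(x)=R^2\Big(\frac32+\int e^{itx/R}\psi(t)\,dt\Big).\tag{2}$$

We first show that joining many blocks allows the truncation level to be changed at little cost.

**Lemma 3.1** *For $R,r\ge1$, $N\ge1$ and $1\le q<L$,*
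$$F(NL,r)\ge F(L,R)-C\Big[e^{-r^2/8}+R^2e^{-N/(2R^4)}+r^2N\alpha_q+r^2\sqrt{Nq/L}\Big].$$

**Proof:** By (2) and Lemma 2.3, at the cost of the last two terms we may replace $S_{NL}/\sqrt{NL}$ by $Z=N^{-1/2}\sum Z_i$. Put $V=N^{-1}\sum\varphi_R(Z_i)$.

Given the $|Z_i|$, the variable $Z$ is a Rademacher sum with variance at least $V$. Multiply it by a factor in $[0,1]$ to obtain a Rademacher sum $Z'$ with conditional variance $\min(V,2)$. Hoeffding's inequality gives $\mathrm P(|Z'|>x)\le2e^{-x^2/4}$. Therefore
$$\mathrm E\varphi_r(Z)\ge\mathrm E\varphi_r(Z')\ge\mathrm E\min(V,2)-Ce^{-r^2/8}.$$
Finally, $\mathrm EV=F(L,R)\le1$, and Hoeffding's inequality gives $\mathrm E(V-2)^+\le\frac32R^2e^{-N/(2R^4)}$. ■

For the rest of the section, $\ell\ge1$ is an integer and $J\ge J_0$ is a power of two, where $J_0$ is a large absolute constant. We put
$$R=J^{1/100},\quad q=2^{J/4}\ell,\quad L_j=2^j\ell,\quad F_j=F(L_j,R),\quad p_j=\mathrm P\big(|S_{L_j}|>\tfrac18R\sqrt{L_j}\big).$$
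The next lemma describes one doubling of the block length. Its point is that the term $J\alpha_q$ carries no factor depending on $R$.

**Lemma 3.2** *Suppose $\alpha_q\le1/J$. There are numbers $\widehat F_j$, $J\le j\le4J$, and $b_j\ge0$, $J\le j<4J$, such that*
$$|\widehat F_j-F_j|\le CR^6/J,\qquad\widehat F_{j+1}\ge\widehat F_j-\tfrac32R^2p_j^2-b_j,\qquad\sum_jb_j\le C\big(J\alpha_q+J^{-1/10}\big).$$

**Proof:** Sums over $j$ run over $J\le j<4J$.

*Step 1: a good event.* Put
$$Z_j^-=L_j^{-1/2}\sum_{-L_j<i\le0}Y_i,\qquad Z_j^+=L_j^{-1/2}\sum_{q<i\le q+L_j}Y_i,\qquad H^\pm=\Big\{\sum_j\varphi_R(Z_j^\pm)\le4J\Big\},$$
and $H=H^-\cap H^+$.

For $i<j$, delete from $Z_j^\pm$ the $L_i+q$ terms nearest the origin. This changes $\varphi_R(Z_j^\pm)$ by at most $CR2^{-(j-i)/2}$ in $L^2$. The remaining terms are at distance greater than $q$ from those of $Z_i^\pm$. Hence
$$|\operatorname{Cov}(\varphi_R(Z_i^\pm),\varphi_R(Z_j^\pm))|\le CR^4\big(\alpha_q+2^{-(j-i)/2}\big).$$
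The sum defining $H^\pm$ thus has mean at most $3J$ and variance at most $CR^4J$. It follows that
$$\mathrm P(H^c)\le CR^4/J.\tag{3}$$

For $t\in\mathbb Z$ define
$$u_j(t)=\varphi_R\Big(L_j^{-1/2}\sum_{t-L_j/2<i\le t+L_j/2}Y_i\Big),\qquad d_j(t)=u_j(t)-\tfrac12u_j(t-L_j/2)-\tfrac12u_j(t+L_j/2),$$
and set $\widehat F_j=\mathrm E[\mathbb I_Hu_j(0)]$. The first assertion follows from (3).

Let
$$\Delta(x,y)=\varphi_R\Big(\frac{x+y}{\sqrt2}\Big)-\frac12\varphi_R(x)-\frac12\varphi_R(y),\qquad\Delta_j=\Delta(Z_j^-,Z_j^+).$$
If the block of $Z_j^+$ were moved $q$ places to the left, $\Delta_j$ would equal $u_{j+1}(0)-u_j(0)+d_j(0)$. That move changes $Z_j^+$ by at most $2\sqrt{q/L_j}$ in $L^2$. Therefore
$$\widehat F_{j+1}-\widehat F_j=\mathrm E[\mathbb I_H\Delta_j]-\mathrm E[\mathbb I_Hd_j(0)]+O(R2^{-3J/8}).\tag{4}$$

*Step 2: the terms $d_j$.* We claim that, for any deterministic signs $\epsilon_j$,
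$$\Big\|\sum_j\epsilon_jd_j(0)\Big\|_4\le CR^2\sqrt J\log J.\tag{5}$$
Let $\tau$ be uniform on $\{0,\dots,L_{5J}-1\}$ and independent of $Y$. By stationarity we may replace $d_j(0)$ by $d_j(\tau)$ in (5). Consider the decreasing $\sigma$-fields $\mathcal G_i=\sigma(Y,\lfloor\tau/L_i\rfloor)$, $0\le i\le5J$, and put $w=4\log_2J$.

We have $\|d_j(t)-d_j(t')\|_2\le CR\sqrt{|t-t'|/L_j}$. Comparing $\tau$ with $L_{j-w}\lfloor\tau/L_{j-w}\rfloor$ gives
$$\|d_j(\tau)-\mathrm E[d_j(\tau)\mid\mathcal G_{j-w}]\|_2\le CR2^{-w/2}.$$
Also, $\mathrm E[d_j(\tau)\mid\mathcal G_{j+w}]$ is an average of $d_j(t)$ over $L_{j+w}$ consecutive values of $t$. All but $O(L_j)$ of the terms $u_j$ cancel in this average, so it is bounded by $CR^22^{-w}$.

Put $M_j=\mathrm E[d_j(\tau)\mid\mathcal G_{j-w}]-\mathrm E[d_j(\tau)\mid\mathcal G_{j+w}]$. Since $|d_j|\le\frac32R^2$, the two bounds yield
$$\|d_j(\tau)-M_j\|_4\le CR^22^{-w/4}=CR^2/J.$$
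Along each residue class of $j$ modulo $2w$, the $M_j$ are reversed martingale differences bounded by $3R^2$. By Azuma's inequality, each class contributes at most $CR^2\sqrt J$ to the $L^4$ norm. This proves (5).

Now $\mathrm Ed_j(0)=0$, so $\mathrm E[\mathbb I_Hd_j(0)]=-\mathrm E[\mathbb I_{H^c}d_j(0)]$. Choose the signs suitably and apply Hölder's inequality with (3) and (5). We obtain
$$\sum_j|\mathrm E[\mathbb I_Hd_j(0)]|\le C(R^4/J)^{3/4}R^2\sqrt J\log J\le CJ^{-1/10}.\tag{6}$$

*Step 3: decoupling all scales at once.* Let $\mathrm E^*$ denote expectation when the vectors $(Z_j^-)_j$ and $(Z_j^+)_j$ keep their laws but are independent. We claim that
$$\sum_j\big|\mathrm E[\mathbb I_H\Delta_j]-\mathrm E^*[\mathbb I_H\Delta_j]\big|\le CJ\alpha_q.\tag{7}$$
Put $\chi(x)=\varphi_R(x/\sqrt2)-\frac12\varphi_R(x)$ and $e_x(t)=R\big(e^{itx/(\sqrt2R)}-1\big)$. By (2) and $\varphi_R(0)=0$,
$$\Delta(x,y)=\chi(x)+\chi(y)+\int e_x(t)e_y(t)\psi(t)\,dt .$$
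Moreover $|\chi|\le\varphi_R$, and $\int|e_x|^2|\psi|\le C\min(x^2,R^2)\le C\varphi_R(x)$.

Fix signs $\epsilon_j$ and consider
$$U=\mathbb I_{H^-}\big(\epsilon_je_{Z_j^-}\operatorname{sgn}\psi\big)_j,\qquad V=\mathbb I_{H^+}\big(\overline{e_{Z_j^+}}\big)_j .$$
These take values in the direct sum of $3J$ copies of the complex space $L^2(|\psi|\,dt)$, regarded as a real Hilbert space. By the definition of $H^\pm$, their squared norms are at most $CJ$. The integral terms contribute exactly $\langle U,V\rangle$ to $\mathbb I_H\sum_j\epsilon_j\Delta_j$. By Lemma 2.2 b), the two expectations of $\langle U,V\rangle$ differ by at most $CJ\alpha_q$.

The remaining contributions are the two products of $\mathbb I_{H^\pm}\sum_j\epsilon_j\chi(Z_j^\pm)$, which is bounded by $4J$, with $\mathbb I_{H^\mp}$. The same lemma bounds their errors by $CJ\alpha_q$. As the signs are arbitrary, (7) follows.

*Step 4: the independent case.* Under $\mathrm E^*$, changing the signs of all the $Z_i^+$ preserves the joint law and the event $H$. So we may replace $\Delta(x,y)$ by
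$$\overline\Delta(x,y)=\frac12\Big[\varphi_R\Big(\frac{x+y}{\sqrt2}\Big)+\varphi_R\Big(\frac{x-y}{\sqrt2}\Big)-\varphi_R(x)-\varphi_R(y)\Big].$$
This is nonnegative when $\min(|x|,|y|)\le R/8$. To see it, take $R=1$, $x\ge0$ and $0\le y\le1/8$.

- If $x+y\le\sqrt2$, the first two terms add up to $x^2+y^2$, which is at least $\varphi_1(x)+\varphi_1(y)$.
- If $x+y>\sqrt2$, then $(x-y)/\sqrt2>0.8$. The first two terms add up to at least $1.64$, which exceeds $\frac32+\frac1{64}$.

In all cases $\overline\Delta\ge-\frac32R^2$. Hence $\mathrm E^*[\mathbb I_H\Delta_j]\ge-\frac32R^2p_j^2$. Together with (4), (6) and (7), this proves the lemma. ■

It remains to remove the terms $p_j^2$. A large $p_j$ means that the truncated variance has recently increased, and this increase pays for the loss.

**Proposition 3.3** *With the notation above,*
$$\min_{J\le j\le4J}F_j\ge\min_{J\le j\le2J}F_j-C\big(J\alpha_q+J^{-1/10}\big).$$

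**Proof:** Since $0\le F_j\le1$, we may suppose $\alpha_q\le1/J$. Let $r=R/16$ and choose $k$ with $R^5\le2^k<2R^5$. For $2J\le j<4J$, Lemma 3.1 with $L=L_{j-k}$ and $N=2^k$ gives
$$F(L_j,r)\ge F_{j-k}-CR^7/J .$$
The difference $\varphi_R(x)-\varphi_r(x)$ is nonnegative, and is at least $\frac52r^2\ge R^2/128$ when $|x|>R/8$. So $R^2p_j\le128\,(F_j-F(L_j,r))$.

Put $m_j=\min_{J\le i\le j}\widehat F_i$ and $x_j=\widehat F_j-m_j\ge0$. The last two inequalities and Lemma 3.2 give
$$R^2p_j\le128(x_j+\omega),\qquad\omega=CR^7/J .$$
By Chebyshev's inequality, $p_j\le64/R^2\le1/384$. If $x_j\ge\omega$, then $\frac32R^2p_j^2\le384p_jx_j\le x_j$. If $x_j<\omega$, then $\frac32R^2p_j^2\le C\omega^2$.

In both cases Lemma 3.2 gives $\widehat F_{j+1}\ge m_j-C\omega^2-b_j$, and hence $m_{j+1}\ge m_j-C\omega^2-b_j$. Sum over $2J\le j<4J$, and replace $\widehat F_j$ by $F_j$. Since $J\omega^2+R^6/J\le CJ^{-1/10}$, the result follows. ■

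## 4 Finite dimensional distributions

We can now prove the main result.

**Theorem 4.1** *Assume* **(C)**, **(U)** *and* **(A)**. *Then the random vector*
$$n^{1/2}h_n^{-1/2}\Big(\big(\overline\eta_n(I_{n,i})-\mu(I_{n,i})\big)_{i\le m},\ \big(\overline\xi_n(I_{n,i})-\nu(I_{n,i})\big)_{i\le m}\Big)\tag{8}$$
*converges in distribution to a centered gaussian vector with covariance matrix $\Gamma$. In particular this holds under* **(M1)**, **(U)** *and* **(A)**, *with $\Gamma$ given by Lemma 2.1.*

**Proof:** Fix $v\in\mathbb R^{2m}$ and put
$$Y_{n,k}=h_n^{-1/2}\langle v,T_{n,k}-\mathrm ET_{n,k}\rangle,\qquad S_{n,L}=\sum_{k=1}^LY_{n,k},\qquad\sigma^2=v^\top\Gamma v .$$
By the Cramér-Wold theorem it suffices to prove that $S_{n,n}/\sqrt n$ converges to $N(0,\sigma^2)$. We have
$$L^{-1}\mathrm ES_{n,L}^2=\sum_{|k|<L}(1-|k|/L)\,v^\top\Sigma_{n,k}v .$$
By **(C)**, after rescaling $v$ we may suppose that this is at most $1$ for all $L$ and all large $n$. Also by **(C)**,
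$$L_n^{-1}\mathrm ES_{n,L_n}^2\to\sigma^2\qquad\text{whenever }L_n\to\infty.\tag{9}$$

Let $(Y'_{n,k})_k$ be an independent copy of $(Y_{n,k})_k$. The sequence $(Y_{n,k}-Y'_{n,k})/\sqrt2$ is symmetric and has the same covariances. By Lemma 2.2 a), its mixing coefficients are at most $2\alpha_k$. So Section 3 applies to it, and we write $F_n(L,R)$ for its truncated variances.

Let $\ell_n$ be the power of two in $[1/h_n,2/h_n)$, and put
$$\Phi_n(J)=\min_{J\le j\le2J}F_n(2^j\ell_n,J^{1/100}).$$

*Step 1: the initial scales.* Let $\delta=2^{-i}$ with $i\ge1$ fixed, and let $L=\delta\ell_n$. With $W_n$ as in Lemma 2.4, we have $|S_{n,L}|/\sqrt L\le C\delta^{-1/2}(W_n+\mathrm EW_n)$ and $\mathrm EW_n\le C\delta$. That lemma gives
$$\lim_{M\to\infty}\limsup_n\mathrm E\big[S_{n,L}^2/L;\ |S_{n,L}|>M\sqrt L\big]\le C\delta .$$
The same bound, with another constant, holds for the symmetrized sum, because $|z-z'|\le2\max(|z|,|z'|)$. With (9) we get
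$$\lim_{M\to\infty}\liminf_nF_n(\delta\ell_n,M)\ge\sigma^2-C\delta .$$

For fixed $J$ and each $j\in[J,2J]$, apply Lemma 3.1 with this $L$ and with $R=M$, $r=J^{1/100}$, $N=2^{i+j}$, $q=\lfloor\sqrt{\ell_n}\rfloor$. Its last two error terms vanish as $n\to\infty$. Its first two then vanish as $J\to\infty$. Letting next $M\to\infty$ and $\delta\to0$, we obtain
$$\liminf_{J\to\infty}\liminf_n\Phi_n(J)\ge\sigma^2.\tag{10}$$

*Step 2: from $\ell_n$ to $n$.* Put $j_n^*=\lfloor\log_2(n/\ell_n)\rfloor$, which tends to infinity. Let $J_n$ be the power of two with $2J_n\le j_n^*<4J_n$, and let $R_n=J_n^{1/100}$.

For powers of two $J\in[J_0,J_n]$, monotonicity of $\alpha_k$ gives
$$J\alpha_{2^{J/4}\ell_n}\le16\sum_{2^{J/8}\ell_n<k\le2^{J/4}\ell_n}\frac{\alpha_k}k.\tag{11}$$
These ranges of $k$ are disjoint and lie in $[1/h_n,n]$.

Fix a power of two $J_1\ge J_0$ and apply Proposition 3.3 with $J=J_1,2J_1,\dots,J_n$. Since $F_n(L,R)$ is nondecreasing in $R$, the inequalities can be chained, and
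$$\min_{J_n\le j\le4J_n}F_n(2^j\ell_n,R_n)\ge\Phi_n(J_1)-C\Lambda_n-CJ_1^{-1/10}.$$
By **(A)** and (10), the lower limit of the left side is at least $\sigma^2$.

*Step 3: the Lindeberg condition.* Take $j_n=j_n^*-\lceil5\log_2R_n\rceil$, which lies in $[J_n,4J_n]$. Put $L=2^{j_n}\ell_n$ and $N=\lfloor n/L\rfloor$, so that $R_n^5\le N\le4R_n^5$. Let $Z=S_{n,L}/\sqrt L$, let $Z'$ be an independent copy, and let $\widetilde Z=(Z-Z')/\sqrt2$.

By Step 2 and (9), $\mathrm E[\widetilde Z^2-\varphi_{R_n}(\widetilde Z)]\to0$. Hence $\mathrm E[\widetilde Z^2;|\widetilde Z|>2R_n]\to0$. The event $|Z'|\le2$ has probability at least $3/4$, and on it $|Z|>8R_n$ implies $|\widetilde Z|\ge|Z|/2$. Therefore
$$\mathrm E[Z^2;\ |Z|>8R_n]\to0 .$$
Since $R_n=o(\sqrt N)$, Lindeberg's theorem shows that the normalized sum of $N$ independent copies of $Z$ converges to $N(0,\sigma^2)$.

Apply Lemma 2.3 with $q=2^{J_n/4}\ell_n$. By (11), $N\alpha_q\le CR_n^5\Lambda_n/J_n\to0$, and clearly $Nq/L\to0$. So $S_{n,NL}/\sqrt{NL}$ has the same limit. Finally, $\mathrm E(S_{n,n}-S_{n,NL})^2\le L=o(n)$. ■

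When $nh_n\to\infty$, condition **(A)** holds in each of the following cases:

- $\sum_k\alpha_k/k<\infty$, with no further restriction on $h_n$;
- $\alpha_k=o(1/\log k)$ and $h_n=O(n^{-c})$ for some $c>0$;
- $\alpha_{\lceil1/h_n\rceil}\log(nh_n)\to0$, which any strong mixing sequence satisfies if $nh_n$ grows slowly enough.

The first case and Lemma 2.1 show that Theorem 4.1 contains Theorem 4.1 of [2]. The proof uses only that $T_{n,k}$ is a fixed nonnegative function of the $k$-th observation, for each $n$. It therefore applies equally to nonnegative kernel weights satisfying **(C)** and **(U)**.

For the histogram itself we obtain the following.

**Corollary 4.2** *Assume* **(M1)**, **(U)**, **(A)** *and $f_\xi(s_i)>0$ for all $i$. Then the variables*
$$\sqrt{nh_n}\Big(f_n(s_i)-\frac{\mu(I_{n,i})}{\nu(I_{n,i})}\Big),\qquad i\le m,$$
*converge jointly to independent centered gaussian variables with variances*
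$$\frac{\gamma_{\eta,\eta}-2f\gamma_{\xi,\eta}+f^2\gamma_{\xi,\xi}}{f_\xi^2}(s_i).$$
*Suppose further that $\lambda$ is Lebesgue measure on $\mathbb R^d$, that the cells have diameter $O(h_n^{1/d})$, that $f_\xi$ and $f_\eta$ are Lipschitz on $B$, and that $nh_n^{1+2/d}\to0$. Then the centering may be replaced by $f(s_i)$, and the mixing part of* **(A)** *holds as soon as $\alpha_k=o(1/\log k)$.*

**Proof:** Write $I=I_{n,i}$ and $\widetilde f=\mu(I)/\nu(I)$, so that $\widetilde f\to f(s_i)$. When $\overline\xi_n(I)>0$,
$$f_n(s_i)-\widetilde f=\frac{(\overline\eta_n-\mu)(I)-\widetilde f\,(\overline\xi_n-\nu)(I)}{\overline\xi_n(I)} .$$
Theorem 4.1 shows that $\overline\xi_n(I)/h_n\to f_\xi(s_i)$ in probability, and Slutsky's lemma gives the first assertion. Under the additional assumptions, $\widetilde f-f(s_i)=O(h_n^{1/d})=o((nh_n)^{-1/2})$ and $h_n=O(n^{-d/(d+2)})$. ■

For these cell sizes, Theorem 4.2 of [2] requires $\alpha_k=O(k^{-\beta})$ with $\beta>(3d+6)/2$.

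## 5 Necessity of the mixing condition

We work with density estimation on $[0,1]$, with intervals of length $h_n$ as cells and with $s_1=0$. If the $X_k$ are uniform and pairwise independent, then **(M1)**, **(U)** and the third moment bound of [2] all hold, and $\gamma_{\eta,\eta}=1$.

**Theorem 5.1** *Let $(a_k)$ be positive and nonincreasing, with $a_k\to0$ and $a_{2k}\ge\frac34a_k$ for all large $k$. Let $1/h_n\in\mathbb N$, $h_n\to0$ and $nh_n\to\infty$, and suppose that $\sum_{1/h_n\le k\le n}a_k/k$ does not tend to zero. Then there is a strictly stationary sequence $(X_k)$ of pairwise independent uniform variables on $[0,1]$, with $\alpha_k\le a_k$ for all $k$, such that*
$$Z_n=(nh_n)^{-1/2}\sum_{k=1}^n\big(\mathbb I_{\{X_k<h_n\}}-h_n\big)$$
*converges along a subsequence to a law that is neither gaussian nor degenerate.*

Fix $\Lambda>0$ such that the sum in the theorem is at least $\Lambda$ for infinitely many $n$. From now on we consider only such $n$, taken large enough, and write $\ell=1/h_n$ and $N=\lfloor nh_n\rfloor$. We first build one sequence of signs for each $n$.

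**Lemma 5.2** *Fix $0<\delta\le1/(4\pi)$. For each such $n$ there is a strictly stationary sequence $(\varepsilon_i)$ of pairwise independent fair signs with the following properties.*

*a) Its mixing coefficient at lag $k\ge1$ is at most $C\delta\Lambda^{-1}a_{k\ell}$, with $C$ absolute, and is zero for large $k$.*

*b) As $n\to\infty$, $N^{-1/2}\sum_{i=1}^N\varepsilon_i=Q_n+P_n+o_{\mathrm P}(1)$, where $Q_n$ and $P_n$ are independent. Every subsequence of $(P_n)$ has a further subsequence converging to a nondegenerate lattice law.*

**Proof:** Let $J=\lfloor\frac23\log_2N\rfloor$. By monotonicity, $\Lambda\le a_\ell+2\sum_{j=1}^Ja_{2^j\ell}$. So for large $n$ there is $\kappa\le3\delta/\Lambda$ such that the numbers $c_j=\kappa a_{2^j\ell}$, $1\le j\le J$, have sum $\delta$. Put $\delta_j=c_1+\dots+c_j$. The regularity of $(a_k)$ gives $\delta_j\le3(4/3)^jc_j$.

*Rare words.* For $j<J$, the word of level $j$ consists of $2^j$ entries $+1$ followed by $2^j$ entries $-1$. The word of level $J$ consists of $2^J$ entries $+1$. Let $l_j$ be the length of the word of level $j$, and let
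$$\phi_j(k)=2^{-j}(1-|k|2^{-j})^+,\qquad\text{so that }\sum_{k\in\mathbb Z}\phi_j(k)=1 .$$
For a word $v$ extended by zero, the autocorrelation $\sum_iv(i)v(i+k)$ equals $l_j^2(\phi_j-\phi_{j+1})(k)$ at level $j<J$, and $l_J^2\phi_J(k)$ at level $J$.

Put $\theta_j=2^{-j/4}/12$ and $p_j=\delta_j/(\theta_jl_j)^2$. Then $\sum\theta_j\le1/2$ and
$$p_jl_j\le C\Big(\frac4{3\sqrt2}\Big)^jc_j,\qquad\text{so that}\qquad\sum_jp_jl_j\le C\kappa a_\ell\to0.\tag{12}$$
We can therefore choose $p_j'\in[p_j,2p_j]$ with $p_j'(1-p_j')^{l_j-1}=p_j$.

Independently for each level $j$ and each integer, mark the integer with probability $p_j'$. Retain a mark if the preceding $l_j-1$ integers carry no mark of that level. At each retained mark start a copy of the word of level $j$, multiplied by $\theta_j$ and by an independent fair sign. Words of the same level do not overlap. They define a stationary sequence $w^{(j)}$, equal to zero outside the words.

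The sum $w=\sum_jw^{(j)}$ is centered and bounded by $1/2$. Its covariance is
$$r(k)=\sum_{j<J}\delta_j(\phi_j-\phi_{j+1})(k)+\delta_J\phi_J(k)=\sum_{j=1}^Jc_j\phi_j(k).$$
Thus $r$ is nonnegative, has finite support and has sum $\delta$. Moreover $r(k)\le2\kappa a_{k\ell}/k$ for $k\ge1$.

*Cancelling the covariance.* Let $(G_i)$ be a centered stationary gaussian sequence, independent of the above, with variance $1$ and covariance $-\sin(2\pi r(k))$ at lags $k\ne0$. It exists because the Fourier series of these covariances is at least $1-2\pi\delta\ge1/2$. By the arcsine formula, $z_i=\frac12\operatorname{sgn}G_i$ has covariance $-r(k)$ at lags $k\ne0$.

Let $U_i$ be further independent variables, uniform on $[-1,1]$, and put
$$\varepsilon_i=\operatorname{sgn}(z_i+w_i-U_i).$$
Given $(z,w)$, these signs are independent with means $z_i+w_i$. So they are centered and uncorrelated, hence pairwise independent.

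*Proof of a).* By Hilbert's inequality, the covariance of $\sum_{u\ge0}x_uG_{-u}$ and $\sum_{v\ge0}y_vG_{k+v}$ is at most
$$C\kappa a_{k\ell}\sum_{u,v}\frac{|x_u||y_v|}{u+v+1}\le C\kappa a_{k\ell}\|x\|_2\|y\|_2 .$$
Their variances are at least $\|x\|_2^2/2$ and $\|y\|_2^2/2$. For gaussian sequences the maximal correlation equals the maximal linear correlation [17], and it dominates the strong mixing coefficient. So the coefficient of $G$ at lag $k$ is at most $C\kappa a_{k\ell}$. It is zero for large $k$.

The variable $w_i^{(j)}$ depends only on the marks and signs in $(i-2l_j,i]$. Hence the coefficient of $w^{(j)}$ vanishes at lags $k\ge2l_j$. At any lag it is at most $Cp_jl_j$. Indeed, erasing all marks at times $\le0$ makes the future independent of the past, and changes the future with probability at most $2l_jp_j'$.

By (12) and the regularity of $(a_k)$, we have $\sum_{j:\,2l_j>k}p_jl_j\le C\kappa a_{k\ell}$. Lemma 2.2 a) now gives a).

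*Proof of b).* Put $\varepsilon_i^0=\operatorname{sgn}(z_i-U_i)$ and define
$$Q_n=N^{-1/2}\sum_{i=1}^N\varepsilon_i^0,\qquad P_n=N^{-1/2}\sum_{i=1}^Nw_i .$$
These are independent. Given $(z,w)$, the variables $\varepsilon_i-\varepsilon_i^0-w_i$ are independent and centered, with variances at most $2|w_i|$. By (12), $\mathrm E|w_0|\to0$, so the remainder in b) tends to zero in $L^2$.

By (12) again, with probability tending to one no word covers position $1$ or position $N$. In that case only the words of level $J$ contribute to $P_n$, each by $\pm\theta_Jl_J/\sqrt N$. By the choice of $J$, this size stays in a compact subset of $(0,\infty)$.

Pass to a subsequence along which it converges to some $b>0$. Then $Np_J\to\delta/b^2$. Since $p_J'/p_J\to1$, the expected number of rejected marks of level $J$ in $[1,N]$ tends to zero. So the number of words of that level is asymptotically Poisson with mean $\delta/b^2$. Therefore $P_n$ converges to $b$ times a sum of that many independent fair signs. ■

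**Proof of Theorem 5.1:** The regularity assumption gives $a_i\le2(k/i)^{1/2}a_k$ for all large $i$ and all $k\ge i$. In particular $a_k$ decreases at most polynomially.

We choose sample sizes $n_1<n_2<\cdots$ inductively, with $n_1$ large. Put $\ell_m=1/h_{n_m}$. Let $\varepsilon^{(m)}$ be the corresponding sequences from Lemma 5.2, taken independent of each other. Write $\alpha^{(m)}(k)$ for their mixing coefficients, and let $K_{m,k}$ be binomial with parameters $k-1$ and $1/\ell_m$.

As $\alpha^{(m)}$ has finite support, $\mathrm E\alpha^{(m)}(1+K_{m,k})$ decreases exponentially in $k$. We can therefore choose $n_{m+1}$ so that
$$\ell_{m+1}\ge3\ell_m,\qquad a_{\ell_{m+1}}\le\tfrac12a_{\ell_m},\qquad\mathrm E\alpha^{(m)}(1+K_{m,k})\le2^{-m-1}a_k\quad\text{for }k\ge\ell_{m+1}.\tag{13}$$

*The sequence.* The intervals $A_m=\big(\frac1{2\ell_m},\frac3{2\ell_m}\big)$ are disjoint. Let $V_k$, $k\in\mathbb Z$, be independent uniform variables on $[0,1]$, independent of the signs. Let $\dots<t_0\le0<t_1<\cdots$ be the times at which $V$ visits $A_m$, and put
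$$X_{t_i}=\ell_m^{-1}-\varepsilon_i^{(m)}\,|V_{t_i}-\ell_m^{-1}| .$$
Do this for every $m$, and put $X_k=V_k$ at all other times.

Given $V$, a shift of time only shifts the indices of each stationary sequence $\varepsilon^{(m)}$. Hence $(X_k)$ is strictly stationary. Given $V$, any two of the signs used are independent and fair. So each pair $(X_j,X_k)$, $j\ne k$, has the law it would have if all the signs were independent. This is the uniform law on the square.

*The mixing rate.* Condition on $V_1,\dots,V_{k-1}$, and let $K_{m,k}$ count their visits to $A_m$. The past $(X_t)_{t\le0}$ is independent of these variables. It depends only on $(V_t)_{t\le0}$ and on the signs with indices $i\le0$. The future $(X_t)_{t\ge k}$ depends only on $(V_t)_{t\ge k}$ and on the signs $\varepsilon_i^{(m)}$ with $i>K_{m,k}$. By Lemma 2.2 a),
$$\alpha_k\le\sum_m\mathrm E\alpha^{(m)}(1+K_{m,k}).$$
We split this sum into three parts.

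- By Lemma 5.2 a) and (13), the terms with $\ell_m\ge k$ add up to at most $C\delta\Lambda^{-1}a_k$.
- For the largest $m$ with $\ell_m<k$, use $a_{i\ell_m}\le2\big(1+k/(i\ell_m)\big)a_k$ and $\mathrm E(1+K_{m,k})^{-1}\le\ell_m/k$. This term is also at most $C\delta\Lambda^{-1}a_k$.
- By (13), the earlier terms add up to at most $a_k/2$.

The constants are absolute. So $\alpha_k\le a_k$ for all $k$, provided $\delta$ was fixed small enough at the outset.

*The limit.* Let $n=n_m$ and $h=h_n$, and let $K$ be the number of visits to $A_m$ during $[1,n]$. The construction keeps each interval $A_{m'}$ invariant. So, almost surely,
$$\sum_{k=1}^n\mathbb I_{\{X_k<h\}}=\sum_{k=1}^n\mathbb I_{\{V_k\le h/2\}}+\frac K2+\frac12\sum_{i=1}^K\varepsilon_i^{(m)} .$$
The signs are orthonormal and independent of $K$, and $\mathrm E|K-N|=o(nh)$. We may therefore replace $K$ by $N$ in the last sum. By Lemma 5.2 b),
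$$Z_n=Z_n^0+\tfrac12P_n+o_{\mathrm P}(1),$$
where $Z_n^0$ is a function of $(V,Q_n)$ and hence is independent of $P_n$.

Since $\mathrm EZ_n^2\le1$, the variables $Z_n$ and $Z_n^0$ are tight. Along a subsequence, $Z_n$ thus converges to a convolution with a nondegenerate lattice factor. Such a law is not degenerate, and by Cramér's decomposition theorem it is not gaussian. ■

Theorems 4.1 and 5.1 combine into an exact criterion. Let $(a_k)$ be a positive nonincreasing sequence tending to zero with $a_{2k}\ge\frac34a_k$ for large $k$, and let $1/h_n\in\mathbb N$, $h_n\to0$ and $nh_n\to\infty$. Then (8) is asymptotically gaussian for every model satisfying **(M1)**, **(U)** and $\alpha_k\le a_k$ if and only if
$$\sum_{1/h_n\le k\le n}\frac{a_k}k\to0 .$$
For $h_n\asymp n^{-c}$ with $0<c<1$, this means $a_k=o(1/\log k)$. It holds for all such sequences $(h_n)$ if and only if $\sum a_k/k<\infty$.
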